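# Programmable cores in random Boolean networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which computational cores a single random Boolean network can display as its external inputs are varied. For the two-input ensemble with $N$ variables, a fraction $\alpha$ of them regulated and a fraction $x<1$ of XOR functions, we locate a programmable phase $1/2<\alpha<\alpha_+(x)$, with $\alpha_+$ explicit. In this phase, with high probability, every AND-OR network of up to $cN/\ln N$ variables appears for some input as an autonomous part of the core, with its links subdivided. This order is optimal. Strictly outside the phase, no network below some linear size appears in this way. For $1/2<\alpha<1/(1+x)$, where a typical input leaves no extensive core, the programmed network can be made to carry all the feedback except for a few XOR loops. In that range the largest number of fixed points under one input is $e^{\Theta(N/\ln N)}$, although the mean is one.

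*Introduction —* Correale, Leone, Pagnani, Weigt and Zecchina [1,2] studied the fixed points of random Boolean networks by pruning logical cascades until only a computational core remains. Under a typical setting of the external inputs, no extensive core survives for $\alpha<1/(1+x)$, and in particular none survives in a pure AND-OR network. They also pointed out that the core depends on the inputs. One network therefore comes with an exponentially large family of cores, and we ask which networks belong to it.

The closest work is by Mahmoudi et al. [3], who studied the *sizes* of these cores by belief propagation. They found that rare inputs leave an extensive core from $\alpha=1/2$ on, and computed where variables first remain undetermined under all inputs. The mean number of fixed points is one per input [4], and the second moment and clustering of fixed points are analyzed in [5]. These works do not address what a core can compute, or how many fixed points the richest input has.

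Valiant [6] designed circuits of size $O(m\log m)$ that can be programmed to simulate any circuit of size $m$. Programming of randomly assembled devices has been explored numerically for small gates [7], and sparse undirected expanders contain all graphs with $O(N/\ln N)$ vertices and edges as minors [8], see also [9]. We show that a random network attains Valiant's order with no design and no rewiring, and we determine where it does so.

*The model —* Of the $N$ Boolean variables, $M=\lfloor\alpha N\rfloor$ are regulated and the others are external, with $0<\alpha<1$. Each regulated variable $a$ has two *slots*, pointing to independent uniform variables $a_1,a_2$, and obeys $x_a=F_a(x_{a_1},x_{a_2})$. The $F_a$ are independent. With probability $x\in[0,1)$, $F_a$ is XOR or its negation. Otherwise it is one of the eight ANDs and ORs of two literals. The choice within each class is uniform. Unlike [1], we let the number of XORs fluctuate.

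An *environment* $\omega$ is a setting of the external variables, and $\mathcal N(\omega)$ is the number of fixed points extending it. "Whp" means with probability tending to one as $N\to\infty$.

Propagation of external regulation (PER) starts from $\omega$. It fixes a variable whenever both its inputs are fixed, or one is fixed to a canalizing value. The variables left unfixed form the *core*. A core variable is a *junction* if both its slots point into the core. Otherwise it is a *wire*, which copies or negates its one unfixed input.

A *module* is a nonempty subset of the core that contains all unfixed inputs of its members. If a module has no directed cycle made only of wires, substituting the wires gives a closed network on its junctions. The module *implements* $B$ if this network is $B$, up to renaming and complementing variables.

An *AND-OR network* of size $m$ has $m$ variables, each an AND or OR of two literals of these variables, with repetitions allowed. Such networks encode all circuits with constant overhead, the equation $y=y\wedge y$ providing a free bit.

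*The programmable phase —* Put $w=1-x$ and define

$$
\frac1{\alpha_+(x)}=1+x-\frac{2xw}{w+\sqrt{\Delta}},\qquad
\Delta=\begin{cases}\dfrac{2w^3(1+x)}{1-2x^2},&x\le\frac12,\\[3mm]
\dfrac{1+6x-3x^2-4x^3+4x^4}{(1+2x)^2},&x\ge\frac12 .\end{cases}
$$

Thus $\alpha_+\simeq1,\ 0.955,\ 0.882,\ 0.730$ at $x=0,\frac14,\frac12,\frac34$, and $\alpha_+\to\frac12$ as $x\to1$. For $0<x<1$ the interval $(\frac12,\alpha_+)$ contains the order–chaos line $\alpha=1/(1+x)$. For $x\le\frac12$, $\alpha_+$ is the line of [3] where permanently unfixed variables appear. For $x>\frac12$ it lies beyond that line.

Below, $c$ denotes a positive constant depending on $\alpha$ and $x$.

**Theorem 1.** (a) If $\frac12<\alpha<\alpha_+(x)$, then whp every AND-OR network of size at most $cN/\ln N$ is implemented by a module in some environment.

(b) If $\alpha<\frac12$ or $\alpha>\alpha_+(x)$, then whp no module in any environment implements a network with between $1$ and $cN$ variables.

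The order in (a) is optimal. There are at most $4^N$ pairs of an environment and a module, while there are at least $m^{2m}/(2^m m!)\ge(m/2)^m$ inequivalent networks of size $m$.

In the ordered part of the phase we control the whole core. Let $\nu$ be the number of directed cycles made only of XOR-class functions. There $\mathbb E\nu\le-\ln(1-2\alpha x)$, and $\nu=0$ if $x=0$.

**Theorem 2.** Let $\frac12<\alpha<1/(1+x)$. Whp, for every AND-OR network $B$ of size at most $cN/\ln N$, there is an environment $\omega$ whose core consists of a module implementing $B$, of $\nu$ loops of wires, and of a remainder with no directed cycle. Moreover $\mathcal N(\omega)=2^\nu\mathcal N(B)$, where $\mathcal N(B)$ counts the fixed points of $B$.

**Theorem 3.** For all $\alpha$ and $x$, whp

$$\log_2\max_\omega\mathcal N(\omega)\le(1+o(1))\,\frac{(1-\alpha)N}{\log_2N}.$$

For $\frac12<\alpha<1/(1+x)$ the left side is whp at least $cN/\ln N$. For $\alpha<\frac12$ it is bounded in probability.

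*Counting consistent labelings —* We use one estimate, based on the method of types, three times. Let $\Sigma,\Sigma'$ be finite alphabets, and associate with each function $F$ a map $\hat F:\Sigma^2\to\Sigma'$. For $h\in\Sigma^N$ put $\hat h_a=\hat F_a(h_{a_1},h_{a_2})$. These $M$ letters are independent, with a common law $q_h$ that depends only on the letter frequencies of $h$.

Suppose that each $g\in\Sigma'^M$ is given a deterministic list $\mathcal L(g)$ of at most $\Lambda$ elements of $\Sigma^N$. Call $h$ *consistent* if $h\in\mathcal L(\hat h)$.

**Lemma 1.** For $\eta\ge0$, the expected number of consistent $h$ for which the frequencies of $\hat h$ are at total variation distance at least $\eta$ from $q_h$ is at most $\Lambda(N+1)^{|\Sigma|+|\Sigma'|}e^{-2\eta^2M}$.

*Proof.* Fix the frequencies of $h$, and hence $q=q_h$, and fix the frequencies $p$ of $g$. There are at most $e^{MH(p)}$ such $g$, where $H$ is the entropy, and each has at most $\Lambda$ partners $h$. For each pair, $\mathbb P(\hat h=g)=e^{-M[H(p)+D(p\|q)]}$. Apply Pinsker's inequality and sum over the frequencies. ∎

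*Proof of Theorem 3.* Take $\Sigma=\Sigma'=\{0,1\}^k$ with $\hat F$ acting coordinatewise. Let $\mathcal L(g)$ consist of $g$ extended by $k$ copies of $\omega$. The consistent labelings are the $k$-tuples of fixed points, so

$$\mathbb E\,\mathcal N(\omega)^k\le(N+1)^{2^{k+1}}.$$

For $k=\lfloor\log_2(N/\ln^2N)\rfloor$ the right side is $2^{o(N)}$. Summing over $\omega$ and using Markov's inequality gives $\max_\omega\mathcal N(\omega)^k\le2^{N-M+o(N)}$ whp, which is the upper bound.

The lower bound follows from Theorem 2, proved below, applied to disjoint copies of $y=y\wedge y$. Finally, $\log_2\mathcal N(\omega)$ is at most the number of directed cycles, whose mean is at most $\sum_j(2\alpha)^j/j$. This sum is finite for $\alpha<\frac12$. ∎

*Forcing a variable —* Let $\Phi^0_v=\{0,1\}$ for external $v$ and $\Phi^0_v=\emptyset$ for regulated $v$. The external sets never change. For regulated $a$, let $\Phi_a^{\tau+1}$ be the set of values that PER can give to $a$ when each slot separately takes a value from the set $\Phi^\tau$ of its target, or stays unfixed. The sets grow with $\tau$, and $\Phi^\infty_v$ contains every value that PER gives to $v$ in any environment.

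Let $z$ be the fraction of empty sets, and $u$ the fraction of pairs (variable, value) that are missing. Empty, singleton and full sets then have frequencies $z$, $2(u-z)$ and $1-2u+z$. The domain of $(u,z)$ is therefore $0\le z\le u\le(1+z)/2$.

An AND-OR function with random inputs misses its two values with probabilities $u^2$ and $2u-u^2$, and misses both with probability $2uz-z^2$. An XOR misses both with probability $2z-z^2$, and exactly one with probability $4(u-z)^2$. This gives the recursion of [3],

$$T(u,z)=\alpha\Big(wu+x\big[2z-z^2+2(u-z)^2\big],\ \ z\,[2wu+2x-z]\Big).$$

The map $T$ preserves the domain, and its four partial derivatives are nonnegative there. Hence the iterates $(u_R,z_R)$ of $(u_0,z_0)=T(1,1)$ decrease to a fixed point. On a random tree of ancestors of depth $R$ they give the exact forcing probabilities of the root.

An XOR becomes a wire if its side input is fixed. An AND-OR function becomes one if its side input is fixed to the non-canalizing value. The branching ratio of potential wires is thus

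$$\kappa(u,z)=2\alpha\,[\,x(1-z)+w(1-u)\,].$$

**Lemma 2.** (i) If $\alpha<1/(1+x)$, the only fixed point of $T$ is $(0,0)$. If $\frac12<\alpha<\alpha_+$, every fixed point has $\kappa>1$.

(ii) If $\alpha>\alpha_+$, some point $p$ of the domain has $\kappa(p)<1$ and $T(p)>p$ in both coordinates.

*Proof.* A fixed point with $z=0$ has $u\le\frac12$ and $u=\alpha(wu+2xu^2)\le\alpha u$. So $u=0$ and $\kappa=2\alpha$.

Let $z>0$ and put $d=1+x-1/\alpha$. The second fixed-point equation reads $2wu=z+w-d$, and $u\le(1+z)/2$ becomes $d\ge xz$. This forces $x>0$ and $d>0$, which proves the first claim.

Set $t=z/d$ and $r=w/d$. The domain is now $0<t\le1/x$, $r\ge1+(1-2x)t$. The first fixed-point equation becomes $C(r)=Q(t)$, where

$$C(r)=(r-1)(xr-1+2x),\qquad Q(t)=(1+x-4x^2)\,t-x(1-2x^2)\,t^2 .$$

Equivalently,

$$(2xr-w)^2=P(t):=(1-3x)^2+4xQ(t).$$

Moreover $\kappa-1=\alpha d\,[2-(1+2x)t]$. Thus $\kappa\le1$ exactly when $t\ge t_0:=2/(1+2x)$.

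We have $Q'(t_0)=(1+x)(1-2x)/(1+2x)$ and $Q'(1/x)=-w$. The maximum of $P$ on $[t_0,1/x]$ is therefore attained at a point $t_*$ which is the vertex for $x\le\frac12$ and is $t_0$ for $x\ge\frac12$. Substitution gives $P(t_*)=\Delta$. So $\kappa\le1$ implies $2xr\le w+\sqrt\Delta$, that is, $\alpha\ge\alpha_+$. This proves (i).

On $[t_*,1/x]$, $P$ decreases strictly from $\Delta$ to $w^2$. At any density $\alpha'\in(\alpha_+,1)$ we have $w<2xr-w<\sqrt\Delta$. Hence there is a solution $t\in(t_*,1/x)$, depending continuously on $\alpha'$. It lies in the domain, because $C$ is increasing beyond $w/(2x)$ and

$$Q(t)-C\big(1+(1-2x)t\big)=2w^2t(1-xt)\ge0 .$$

This gives a fixed point $p$ at density $\alpha'$ with positive coordinates and $\kappa<1$. Both $T$ and $\kappa$ are proportional to the density, so taking $\alpha'$ slightly below $\alpha$ proves (ii). ∎

On the finite network the iteration runs for an unbounded number of rounds, so the tree recursion alone does not control its limit.

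**Lemma 3.** If $T(p)>p$ in both coordinates, then whp the fractions $(u,z)$ of $\Phi^\infty$ are at least $p$.

*Proof.* Choose $\eta>0$ with $T(p)\ge p+2\eta$. Choose $\theta>0$ so small that at most $e^{\eta^2M}$ families of sets differ from a given one in at most $\theta N$ places. Put $k=\lceil2/\theta\rceil$.

Call a time $s$ *quiet* if $s=0$, or if $\Phi^s$ and $\Phi^{s+1}$ differ in at most $\theta N$ places. There are at most $2N$ changes in all, so fewer than $k$ times are not quiet. Every time therefore lies in $[s,s+k)$ for some quiet $s$.

For quiet $s$ take $h_v=(\Phi_v^s,\dots,\Phi_v^{s+k-1})$, so that $\hat h_a=(\Phi_a^{s+1},\dots,\Phi_a^{s+k})$. Given $\hat h$, only the first coordinate of $h$ is unknown, and it has at most $\Lambda=1+e^{\eta^2M}$ possibilities. By Lemma 1, whp the fractions $p_\tau$ of $\Phi^\tau$ satisfy

$$p_{\tau+1}\ge T(p_\tau)-\eta-O(1/N)$$

for all $\tau$ simultaneously. Since $p_0=T(1,1)-O(1/N)\ge p$, monotonicity and induction give $p_\tau\ge p$. ∎

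*Outside the phase —* We prove Theorem 1(b). Take $p$ from Lemma 2(ii), or $p=(0,0)$ if $\alpha<\frac12$, and write $\kappa=\kappa(p)<1$. We work on the event that the fractions of $\Phi^\infty$ are at least $p$, which holds whp.

Suppose that a module implements a network with at most $cN$ variables, and let $S$ be a minimal module inside it. Then $S$ is strongly connected. It has $v$ variables, of which $j$ are junctions, with $1\le j\le cN$. Its $v+j$ slots with unfixed targets map *onto* $S$. There are at most $\binom{v+j}{j}v!\,v^j$ such maps.

PER fixes the side inputs of the wires without using $S$. Their values therefore belong to the sets obtained by keeping $\Phi=\emptyset$ on $S$. These sets are contained in those of $\Phi^\infty$, and they do not depend on the functions and slots of $S$.

Condition on everything outside $S$, with the fractions of these smaller sets at least $p$. Independently over $S$, a wire with a prescribed unfixed input has probability at most $\kappa/(\alpha N)$, and a junction with prescribed inputs has probability $N^{-2}$. The probability that some such $S$ exists is thus at most

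$$\sum_{v,j}\frac{M^v}{v!}\binom vj\binom{v+j}{j}v!\,v^j\Big(\frac{\kappa}{\alpha N}\Big)^{v-j}N^{-2j}
\le\sum_{v,j}\frac{\kappa^v}{j!^2}\Big(\frac{2v^3}{\kappa N}\Big)^j .$$

Since $\sum_v\kappa^vv^{3j}\le A_0^j(3j)!\le(27A_0)^j\,j!^3$ for a constant $A_0$, this is at most $\sum_{1\le j\le cN}j!\,(A/N)^j$ for a constant $A$. For $c=1/(2A)$ the sum is $O(1/N)$. ∎

*A gate array inside the network —* We build cells out of three kinds of pieces.

- A *block* is a tree-shaped subnetwork computing $Y=\bigwedge_{i=1}^{2L}(\ell_i\vee e_i)$ through a fixed binary tree of ANDs. The $e_i$ are external variables, called *switches*. Each literal $\ell_i$ is read through a slot called a *port*, which may point anywhere. Half of the ports are negated.
- A *certificate* is a finite tree of ancestors of a variable, with values on its external leaves, from which PER fixes every variable of the tree.
- A *fan* is a tree of descendants of $Y$, rooted at $Y$, in which each non-root variable has a certificate on its side input that makes it a wire. Each variable of the fan then equals $Y$ or $\bar Y$. We call this its polarity.

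A *cell* consists of a block, a fan and its certificates, all on distinct variables. An *array* is a family of disjoint cells. It defines a signed digraph on the cells: there is a positive (negative) arc $i\to j$ if a port of $j$ points into the fan of $i$ and its literal equals $Y_i$ (respectively $\bar Y_i$).

A signed digraph on $n$ vertices is *$\beta$-joined* if, for any disjoint sets $X,X'$ of at least $\beta n$ vertices, it has arcs of both signs from $X$ to $X'$.

**Lemma 4.** Let $\frac12<\alpha<\alpha_+$. For every small $\theta>0$ there is $\gamma>0$ such that whp the network contains a $\frac1{40}$-joined array with at least $\gamma N$ cells and at most $\theta N$ variables.

*Proof.* By Lemma 2, choose $R$ with $\kappa(u_R,z_R)>1$. In an *ideal step*, a variable is read by a Poisson$(2\alpha)$ number of functions, each with an independent random tree of depth $R$ above its other slot. The mean number of them that a certificate can turn into a wire is $\kappa(u_R,z_R)$. Fix $J$ and $\mu>0$ so that this mean still exceeds $1+2\mu$ when only the first $J$ functions are kept.

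We now reveal the network gradually, and call a variable *touched* once it has been encountered. At most $\theta N$ variables will be touched. The constant $L$ is chosen last.

*Blocks.* Take an untouched regulated variable and reveal its ancestors as far as the block pattern requires, without looking at the ports. Abandon the attempt on a mismatch or on meeting a previously touched variable. An attempt touches at most $6L$ variables. Its conditional success probability is bounded below by a positive constant depending on $L$. Hence $\lfloor\theta N/(12L)\rfloor$ attempts give whp at least $\gamma_0N$ blocks, for some $\gamma_0>0$.

*Fans.* To *scan* a variable, ask the slots of untouched regulated variables in turn whether they point to it, and stop after $J$ hits. For each hit, reveal the function and the side tree to depth $R$, never exploring a previously touched variable. Keep the hit as a wire if its side tree consists of new distinct variables and contains a suitable certificate. A scan touches at most $G=2^{R+1}J$ variables.

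Given the past, untouched variables have independent functions and slots. Each such slot is uniform apart from avoiding some previously scanned variables. A scan can therefore be coupled with the truncated ideal step, with failure probability $O(\theta)+o(1)$, where the implied constant does not depend on $L$. For small $\theta$, a scan yields at least $1+\mu$ wires in conditional mean.

Grow a fan by scanning its variables, each once, until $s$ scans are done (success) or no unscanned variable remains. The number $Z$ of unscanned variables starts at one, has bounded increments, and has drift at least $\mu$. So $e^{-\lambda Z}$ is a supermartingale for some fixed $\lambda>0$. Success thus has conditional probability at least $\rho=1-e^{-\lambda}$, whatever $s$ and $L$ are.

Do this for $n_0=\lfloor\theta N/(2Gs)\rfloor$ blocks, taking the constant $s$ large enough that $n_0\le\gamma_0N$. Whp we obtain $n=\lceil\rho n_0/2\rceil$ cells, each with a fan of at least $s$ variables. We have $ns\ge\delta N$, where $\delta=\rho\theta/(5G)$ does not depend on $L$.

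*Arcs.* The ports have never been examined, so they are independent and uniform. If $|X|,|X'|\ge n/40$, the fans of $X$ contain at least $\delta N/80$ variables of one polarity. For either sign, at least $Ln/40$ ports of $X'$ would create an arc of that sign by pointing to one of them. The array therefore fails to be joined with probability at most $2\cdot4^ne^{-L\delta n/3200}$. Take $L\ge6400/\delta$. ∎

*Programming the array —* We use the following theorem of Haxell [10]. Let $\mathcal F_1,\mathcal F_2,\dots$ be finitely many families of nonempty sets of size at most $\ell$. Suppose that, for every nonempty index set $I$, no set of at most $(2\ell-1)(|I|-1)$ points meets all members of $\bigcup_{i\in I}\mathcal F_i$. Then one can choose pairwise disjoint members, one from each family.

The routing argument adapts standard tools to signed digraphs: pruning to an expander [9], depth-first search [11], Montgomery's halving argument [12], and hypergraph matchings for disjoint paths (see e.g. [13]).

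**Lemma 5.** Consider a $\frac1{30}$-joined array with $n$ cells, $n$ large, and put $k=\lceil\log_2n\rceil$. Let $B$ be an AND-OR network of size $m\le n/(512k)$. There is a setting of the external variables of the array such that, whatever the other external variables are, the unfixed variables of the array form a module implementing $B$.

*Proof.* After complementing variables, each variable of $B$ is an AND of two literals. So $B$ has $2m$ signed links.

*Pruning.* Put $b=\lceil n/30\rceil$ and split the cells into halves $W,W'$. Consider three kinds of neighbors: positive out-neighbors, positive in-neighbors and negative in-neighbors. As long as some nonempty set $X$ of at most $b$ remaining cells has fewer than $3|X|$ neighbors of one kind in what remains of $W'$, delete $X$.

Suppose that the cells deleted for one kind reach a total of $b$, and stop the first time this happens. They number fewer than $2b$, and they have fewer than $6b$ neighbors of that kind in the remaining part of $W'$. Fewer than $4b$ cells have been deleted in all. At least $(n-1)/2-10b\ge b$ remaining cells are then non-neighbors, contradicting joinedness.

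So fewer than $3b$ cells are deleted, and we keep the names $W,W'$ for what is left. Every remaining set $X$ with $|X|\le b$ has at least $3|X|$ neighbors of each kind in $W'$.

*Terminals.* Run a depth-first search on the positive arcs of $W$. At some moment the finished and unvisited sets have equal size. No positive arc leads from the first to the second, so both are smaller than $b$. The stack is then a positive path with at least $(n-1)/2-5b\ge n/4$ cells.

Put $\ell=4k$ and cut $4m$ disjoint segments of $8\ell$ cells from this path. Give each variable of $B$ consecutive segments: first an *entry* for each of its two incoming links, then an *exit* for each outgoing link.

*Routes.* A route for a link is a path from its exit to its entry, with between $1$ and $\ell$ interior cells, all in $W'$. Its last arc has the sign of the link, and its other arcs are positive. We check Haxell's condition for the interiors of routes.

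Let $I$ be a nonempty set of links. Let $Z$ be a set of at most $\sigma=2\ell|I|$ cells, and note that $\sigma\le b$. Let $I_0\subset I$ consist of at least half the links of $I$, all of one sign. Any set of size between $\sigma$ and $b$ has at least twice its size in neighbors of each kind in $W'\setminus Z$.

Take any $I'\subset I_0$ with $|I'|\ge|I_0|/2$. Its exits contain at least $\sigma$ cells, so in one positive step they reach $2\sigma$ cells of $W'\setminus Z$. Split $I'$ into two nearly equal parts. One part reaches at least $\sigma$ of these cells. Keep that part and $\sigma$ of the cells it reaches, and repeat. After $k$ steps a single link remains. In $k$ further steps, doubling each time, its exit reaches $b$ cells through $W'\setminus Z$.

It follows that more than half the links of $I_0$ reach $b$ cells from their exit within $2k$ steps. The same argument applies backwards from the entries, using the common sign in the first step. Hence some link has both properties. Its two sets of $b$ cells either meet or are joined by a positive arc. Removing loops from the resulting walk gives a route that avoids $Z$. By Haxell's theorem, all links have routes with disjoint interiors.

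*Switches.* Select the arcs of these routes. For each variable of $B$, also select the stretch of the long path from the first to the last route endpoint in its segments. Choose one port for each selected arc and set its switch to $0$. Set all other switches to $1$, and set the certificates.

A cell with no selected incoming arc is then entirely fixed. In the other cells, consider the fan and the paths from the chosen ports to $Y$. Each of these variables has one input among them, and its other input is either among them or fixed to a non-canalizing value. None of them can be the first to be fixed, so they form a module. All other variables of the array are fixed.

There is exactly one junction for each variable of $B$, in the cell where the route into its second entry ends. Tracing wires backwards from its two slots leads to the junctions of its two inputs in $B$, with the right signs. Every wire traces back to a junction, so there is no cycle of wires. Thus the module implements $B$. ∎

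Lemmas 4 and 5 prove Theorem 1(a).

*The whole core in the ordered phase —* We prove Theorem 2. We must remove stray feedback for all $B$ at once. Choose $\eta>0$ with $\alpha(1+x+\eta)<1$. For a set $V$ of variables, *$V$-blocked PER* keeps all of $V$ unfixed and sets the external variables outside $V$ to $0$.

*Blocking a small set.* For small $\theta$, whp $V$-blocked PER leaves at most $\eta N$ variables unfixed, for every $V$ with $|V|\le2\theta N$.

To see this, apply Lemma 1 to the labels $0$, $1$ and "unfixed". The labeling $h$ is determined by $\hat h$ and $V$, so $\Lambda$ is the number of sets $V$. If a fraction $y$ of $h$ is unfixed, then $q_h$ gives that label probability $(1+x)y-xy^2$. Put $\eta'=\eta[1-\alpha(1+x)]/2$, and choose $\theta$ so small that $2\theta\le\eta'$ and $\Lambda\le e^{\eta'^2M}$. Then whp $y\le\alpha(1+x)y+2\eta'$, which gives $y\le\eta$.

*Short cycles.* Fix $g$, and call a directed cycle *short* if its length is at most $g$. The expected number of short cycles is bounded. For fixed $R$, whp these cycles and the depth-$R$ trees above their side slots have no overlaps, since an overlap creates a bounded subgraph with more edges than vertices. Each such tree has certificates for both values, except with probability at most $2u_R+o(1)$. By Lemma 2(i), $u_R\to0$.

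Letting $N\to\infty$ and then $R\to\infty$, we obtain whp a set $V_0$ of at most $\ln N$ variables, made of the short cycles and a certificate for each side slot. We choose the certificates as follows. On a cycle containing an AND-OR function, one of them supplies a canalizing value, so the whole cycle is fixed. On an XOR cycle, they produce a loop of wires with an even number of negations.

*Frames.* Delete from the array of Lemma 4 the at most $\ln N$ cells that meet $V_0$. What remains is $\frac1{30}$-joined. Call a *frame* any set $V_0$ as above together with a disjoint $\frac1{30}$-joined array of at least $\gamma N/2$ cells, with at most $2\theta N$ variables in total. Whp a frame exists.

Take the first frame in a fixed ordering of all possible descriptions, and let $V$ be its set of variables. Whether a description is a frame depends only on the functions and slots of its own variables and on the list of short cycles.

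*Long cycles.* Let $\Gamma$ be a sequence of $j>g$ distinct regulated variables. Erase their functions and slots, and let $V_\Gamma$ be the variable set of the first frame avoiding $\Gamma$ in what remains, if there is one.

Suppose that $\Gamma$ is a cycle disjoint from $V$, left entirely unfixed by $V$-blocked PER. All short cycles lie in $V$, so erasing $\Gamma$ does not change their list. Hence $V_\Gamma=V$, and $V$-blocked PER has the same outcome as $(V_\Gamma\cup\Gamma)$-blocked PER. The latter outcome is independent of the functions and slots of $\Gamma$.

Condition on everything outside $\Gamma$, with this outcome having at most $\eta N$ unfixed variables. Each member of $\Gamma$ must have a slot on its predecessor, and its other input must not be fixed to a canalizing value. These events are independent, each of probability at most

$$\frac2N\Big[x+w\,\frac{1+\eta}2\Big]\le\frac{1+x+\eta}N .$$

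So such a cycle exists with probability at most $o(1)+\sum_{j>g}[\alpha(1+x+\eta)]^j$. Long XOR cycles exist with probability at most $\sum_{j>g}(2\alpha x)^j$. Both sums vanish as $g\to\infty$, and $\gamma$ does not depend on $g$.

*Conclusion of the proof.* Given $B$, program the array by Lemma 5, set the certificates of $V_0$, and set all other external variables to $0$. Inside $V$, the core consists of the module and the $\nu$ loops, and these read no other unfixed variable. Outside $V$, every variable fixed by $V$-blocked PER is still fixed, so the remainder has no directed cycle.

Each loop has two fixed states, and the module has $\mathcal N(B)$. Every combination extends uniquely to the remainder. Hence $\mathcal N(\omega)=2^\nu\mathcal N(B)$. ∎

*Onset of complexity —* Given a circuit with output $o$, replace each of its inputs by $y=y\wedge y$ and add the equation $y'=\bar y'\wedge\bar o$. The fixed points of the resulting network correspond exactly to the satisfying assignments. Two consequences hold whp for $\frac12<\alpha<1/(1+x)$.

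First, comparison with a given integer $k$ needs only $O(\log k)$ gates. So $\mathcal N(\omega)$ takes *every* value $2^\nu k$ with $0\le k\le2^{cN/\ln N}$. In a pure AND-OR network with $\alpha>\frac12$, every integer in this range is the number of fixed points of some environment.

Second, satisfiability of circuits with $N^{1/4}$ gates reduces to deciding whether an environment of this one network has a fixed point. The reduction takes polynomial time given the frame, which does not depend on the circuit. Indeed, for $m\le n^{1/3}$ we can use segments of $2m\ell$ cells in Lemma 5. The routes already laid occupy at most $2m\ell$ cells of $W'$, so doubling alone shows that the next route exists, and breadth-first search finds it. Thus the region that is easy for a typical environment contains hard environments as soon as $\alpha>\frac12$.

*Beyond $K=2$ —* Lemma 1 uses neither the number of inputs nor the distribution of the functions. The upper bound of Theorem 3 therefore holds for every in-degree $K$ and every function distribution, provided that functions are drawn independently from it and inputs are independent and uniform. We have proved the other results only for $K=2$.

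*Conclusion and outlook —* The cores of one random network undergo an all-or-nothing transition. In a band around the order–chaos line they contain every AND-OR network up to the order of size allowed by counting. Strictly outside this band they contain no small autonomous network with a junction. The switching is done by the canalizing functions, which are also the ones that suppress the typical core. Pure AND-OR networks, which have no clustered phase in [1], are programmable for all $\frac12<\alpha<1$.

*Open questions —* We have not treated the two boundary lines, or found the constants in the $N/\ln N$ laws. For $1/(1+x)\le\alpha<\alpha_+$ the programmed module drives the rest of the core, and we do not know whether the lower bound of Theorem 3 persists. Finally, wires introduce unequal delays. It remains to be seen whether the environment can also program the parallel dynamics of $B$ at the same size.
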